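# Exact-Likelihood Temporal Point Processes via Monotone Cascade Splines: The Optimal Black-Box Cost for Hölder Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal point process (TPP) can be specified by its conditional intensity function (CIF), which must be integrated, or by its cumulative conditional intensity function (CCIF), which gives exact likelihoods but must be monotone. We determine the cost of passing from the first to the second when the intensity is a black box. A decoder receives a random seed and an arbitrary $B$-bit summary of the intensity. It may evaluate the intensity $q$ times per call, and its answers must form one valid CCIF. For intensities on the unit interval with values in $[1,3]$, Hölder smoothness $s>0$ and Hölder constant $L\ge1$, the least worst-case expected Kullback–Leibler loss is

$$\min\Big\{1,\ \frac1q\log^2\Big(1+\frac{L}{(Bq)^s}\Big)\Big\}$$

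for all $B,q\ge1$, up to constants depending only on $s$. A construction that we call Monotone Cascade Splines attains this bound. It also converts any $[0,1]$-valued intensity on a clock with $2^n$ ticks into a CCIF with expected loss $\varepsilon$, using $O(n^2/\varepsilon)$ evaluations per call. In contrast, rational quadratic splines need $\Omega(K)$ pieces to fit an intensity with $K$ periods. Monotone networks with standard activations obey the same bound, up to a factor logarithmic in their total path weight.

## I. Introduction

The likelihood of an event sequence involves both the CIF and its integral. A model that parameterizes the CIF can use any network with nonnegative output, but it usually has to approximate the integral [3]. A model that parameterizes the CCIF has an exact likelihood, but it needs a monotone architecture [4].

Wan, Kong and Zhou [1] studied what this restriction costs. They identified three defects of common monotone neural networks (MNNs) and proposed Monotone Alternating Splines (MAS) in their place. From an approximation theorem for fine knots, they argued that MAS fits about as well as any other parameterization. That theorem does not compare model sizes, so it leaves a basic question open:

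*Given an intensity model, how cheaply can we obtain a nearly equivalent model with exact likelihoods?*

Numerical integration alone does not answer this. Monte Carlo estimates of $\int_0^t\lambda$ can be accurate at each $t$ without being monotone in $t$. Even when they are monotone, their derivative can be far from $\lambda$, and the likelihood depends on that derivative.

We answer the question, up to constants, for black-box Hölder intensities with values in $[1,3]$. Our contributions are as follows.

- **A limitation shared by MNNs and MAS.** An MNN with standard activations is close to a spline whose number of pieces is proportional to the number of units times the logarithm of the total path weight. Both architectures are therefore inefficient on rapidly varying intensities (Theorem 1).
- **A general conversion.** Monotone Cascade Splines turn any bounded intensity on a finite clock into a valid CCIF. Their cost is polylogarithmic in the number of ticks, and they need no smoothness (Theorem 2).
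- **The optimal cost.** Our main result is the formula in the abstract (Theorem 3). Its lower bound allows randomness, adaptive evaluations and unlimited computation of the summary. For fixed $L$ and no summary, a whole valid CCIF achieves the same error rate as the best estimate of a single integral. For large $L$ it costs a factor of order $\log^2L$ more.

Section II reviews related work and Section III defines the problem. Section IV treats MNNs and MAS. Section V gives the construction, Section VI establishes its optimality, and Section VII concludes. All proofs are in the appendix.

## II. Related Work

### A. Exact-Likelihood TPPs

Exact likelihoods have been obtained from MNNs [4], mixtures [5] and splines [1], [6], [7]. Each method restricts the model to a family that can be integrated in closed form. For Lipschitz intensities, [1, Theorem 4] bounds the CIF error by a multiple of the knot spacing. When the intensity is bounded below, this gives loss $O(M^{-2})$ with $M$ equal pieces. Wehenkel and Louppe [8] instead integrate an unconstrained positive network by quadrature. We know of no earlier matching bounds for converting a CIF into a CCIF.

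### B. Monotone Networks

MNNs with suitable activations are universal approximators of monotone functions [9], [10]. Mikulincer and Reichman [10] derive a size lower bound from the fact that a threshold unit switches at most once along a chain of inputs. Theorem 1 extends that idea to continuous activations.

### C. Randomized Integration and Data Structures

Bakhvalov found the optimal mean squared error $q^{-2s-1}$ for one integral of an $s$-smooth function [11], [12]. Heinrich and Milla [13] treat indefinite integrals, with the error measured on the integral and not on its derivative.

Our construction combines classical ingredients. These are stratified sampling with control variates [12], recursive splitting by estimated masses [14], and the multiscale factorization of Poisson likelihoods [15].

Our decoders are an approximate version of systematic data structures [16], for which Golynski [17] proved tight bounds on exact prefix sums. The lower bound borrows two general ideas: charging each probe to one scale [18], and removing advice by guessing it [19].

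## III. Preliminaries

### A. Temporal Point Processes

A sequence $t_1<\dots<t_N$ on $[0,T]$ has log-likelihood $\sum_i\log\lambda^*(t_i)-\Lambda^*(T)$, where $\lambda^*$ is the CIF and $\Lambda^*(t)=\int_0^t\lambda^*$ is the CCIF [2]. Define

$$\phi(a,b)=a\log(a/b)-a+b,$$

with $\phi(0,b)=b$. This function is jointly convex and homogeneous, and

$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)^2/b. \tag{1}$$

If the data follow $\lambda^*$, the expected excess negative log-likelihood of a model $\hat\lambda^*$ is $\mathbb E\int_0^T\phi(\lambda^*,\hat\lambda^*)\,dt$. This is the Kullback–Leibler (KL) divergence between the two processes.

Given the history, a CIF is a deterministic function of time until the next event. We therefore work on one unit of time, with the loss

$$D(\lambda\|\hat\lambda)=\int_0^1\phi(\lambda,\hat\lambda)\,dt.$$

Section V-C returns to whole sequences.

### B. CCIF Decoders

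**Definition 1.** A *$(B,q)$-decoder* for a class of intensities on $[0,1]$ has three parts:

1. a random seed $\omega$, independent of $\lambda$;
2. a summary $a(\lambda,\omega)\in\{0,1\}^B$, which may be any measurable function;
3. a measurable procedure that receives $(t,a,\omega)$, evaluates $\lambda$ at no more than $q$ adaptively chosen points, and returns $\hat\Lambda(t)$.

For every $\lambda$ in the class and every $\omega$, the function $\hat\Lambda$ must be nondecreasing and absolutely continuous, with $\hat\Lambda(0)=0$. We write $\hat\lambda=\hat\Lambda'$.

Different calls share only the seed and the summary. Arithmetic is exact and is not counted. A spline, mixture or MNN whose parameters occupy $B$ bits is a $(B,0)$-decoder.

For $s>0$ and $L\ge1$, put $d=\lceil s\rceil-1$ and

$$\mathcal F(s,L)=\{\lambda:[0,1]\to[1,3]\ :\ |\lambda^{(d)}(x)-\lambda^{(d)}(y)|\le L|x-y|^{s-d}\ \text{for all }x,y\}.$$

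The optimal loss is

$$\mathcal E(B,q)=\inf_{(B,q)\text{-decoders}}\ \sup_{\lambda\in\mathcal F(s,L)}\mathbb E_\omega D(\lambda\|\hat\lambda).$$

Constants $c,C>0$, and those implicit in $\asymp$, depend at most on $s$.

**Remark 1.** Any TPP model that returns exact likelihoods for arbitrary observation windows supplies a CCIF, because the empty sequence on $[0,t]$ has likelihood $e^{-\hat\Lambda(t)}$. Suppose the data are Poisson with intensity $\lambda\le3$. No event occurs before time $1$ with probability at least $e^{-3}$, so the model's KL divergence on $[0,1]$ is at least $e^{-3}D(\lambda\|\hat\lambda)$. Lower bounds on $\mathcal E(B,q)$ thus apply to every such model with the same resources.

## IV. Failures of Monotone Networks and Splines

Consider an acyclic network with input $t$, nonnegative weights, arbitrary biases and an affine output. Skip connections are allowed. Call an activation *standard* if it is nondecreasing, $1$-Lipschitz, and either convex, concave, or first convex and then concave. ReLU, softplus, sigmoid, tanh and their point reflections are standard. The *path weight* $\Gamma$ is the sum, over all paths from input to output, of the product of the weights on the path.

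**Theorem 1.** *Let $\hat\lambda$ be the right derivative of such a network with $U$ hidden units, standard activations and any depth. For all $\rho,\delta>0$ there is a step function $\tilde\lambda$ on $\mathbb R$, with at most $1+\frac{2U}{\rho}\log(1+\Gamma/\delta)$ pieces, such that*

$$\hat\lambda\le\tilde\lambda\le e^{\rho}(\hat\lambda+\delta).$$

So a monotone spline can replace the MNN, which supports the comparison made in [1] beyond convex activations. However, both then fail on the same simple example.

**Corollary 1.1.** *Let $\lambda(t)=2+\sin(2\pi Kt)$ for a positive integer $K$. There is an absolute constant $c>0$ such that $D(\lambda\|\hat\lambda)\le c$ requires:*

- *$U\log(2+\Gamma)\ge cK$ for an MNN as in Theorem 1;*
- *$M\ge cK$ for an MAS with $M\ge1$ rational quadratic pieces and a linear or linear-plus-exponential tail.*

The construction below reaches the same loss with $O(\log^2(2K))$ evaluations of $\lambda$ per call.

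## V. Methodology

### A. Monotone Cascade Splines

Take the tree of dyadic subintervals of $[0,1]$, with leaves of length $2^{-n}$. Write $I_0,I_1$ for the two halves of $I$, and $u_I$ for the mean of $\lambda$ on $I$. The construction needs two inputs:

- a positive estimate $\hat u_I$ of $u_I$ at each node;
- an integrable shape $f_I$, positive almost everywhere, on each leaf.

These may depend on $\lambda$, the seed and the summary, but not on the query time. Define masses from the root downward by

$$\hat m_{[0,1]}=\hat u_{[0,1]},\qquad \hat m_{I_i}=\hat m_I\,\frac{\hat u_{I_i}}{\hat u_{I_0}+\hat u_{I_1}}\quad(i=0,1).$$

On each leaf $I$, set $\hat\lambda=\hat m_If_I/\int_If_I$. The *Monotone Cascade Spline* (MCS) is $\hat\Lambda(t)=\int_0^t\hat\lambda$.

Its $2^n$ pieces are never stored. To compute $\hat\Lambda(t)$, descend to the leaf containing $t$, add the masses of the left siblings passed on the way, and integrate within the leaf. The same descent gives $\hat\lambda(t)$. Descending by cumulative mass gives $\hat\Lambda^{-1}$, and hence exact sampling. Each operation uses $2n+1$ estimates and one shape.

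The CCIF is valid however inaccurate the estimates are. Moreover, their errors only add.

**Lemma 1.** *Every MCS satisfies*

$$D(\lambda\|\hat\lambda)\le\sum_{\text{nodes }I}|I|\,\phi(u_I,\hat u_I)+\sum_{\text{leaves }I}\int_I\phi(\lambda,f_I).$$

The $C^1$ condition imposed in [1] can also be met. For the shapes used below, tapering each $f_I$ linearly to zero near its endpoints makes $\hat\lambda$ continuous and increases this bound by an arbitrarily small amount.

### B. MCS for Bounded Intensities

An implemented network reads time with finite precision. For such a model, a bound on the intensity is the only assumption we need. Let the seed be $r$ independent uniform numbers, and let $\xi_{I,1},\dots,\xi_{I,r}$ be their affine images in $I$. Use constant shapes $f_I=u_I$ on leaves with $u_I>0$, any positive constant on the other leaves, and

$$\hat u_I=\frac{1+\sum_{i=1}^r\lambda(\xi_{I,i})}{r}.$$

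**Theorem 2.** *Let $\lambda:[0,1]\to[0,1]$ be constant on each of the $2^n$ dyadic intervals of length $2^{-n}$. This MCS uses no summary and at most $(2n+1)r$ evaluations per call, and*

$$\mathbb E_\omega D(\lambda\|\hat\lambda)\le\frac{n+1}{r}.$$

### C. MCS for Whole Sequences

At time $0$ and after each event, divide the future into unit blocks. Apply an MCS on each block, always with the same seed, and concatenate the results. This defines the CCIF on an unbounded horizon, so no extrapolation component is needed.

**Lemma 2.** *Let the CIF be bounded. Suppose that for every history and every block, the MCS has expected loss at most $\varepsilon$. Then for each $T$, some seed gives a model whose KL divergence on $[0,T]$ is at most $\varepsilon(1+T+\mathbb EN)$. Its log-likelihood is computed exactly by at most $1+T+N$ calls.*

For a multivariate TPP, use one MCS per event type. The losses and costs add over types.

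## VI. Optimality Analysis

### A. The Optimal Loss

**Theorem 3 (main result).** *For every $s>0$, every $L\ge1$ and all integers $B,q\ge1$,*

$$\mathcal E(B,q)\asymp\Psi(B,q):=\min\Big\{1,\ \frac1q\log^2\Big(1+\frac L{(Bq)^s}\Big)\Big\}.$$

*The upper bound is attained by an MCS.*

The squared logarithm has a simple origin. For large $L$ there are about $\nu=\log(L/(Bq)^s)$ scales that are too fine for the summary and too coarse for smoothness to help. A call must divide its evaluations among these scales. Each scale then contributes loss $\nu/q$, and the $\nu$ contributions add. The lower bound shows that no decoder can avoid this division.

### B. Comparison with Splines and Numerical Integration

**Corollary 3.1.** *Statements (a)–(c) concern worst-case expected loss on $\mathcal F(s,L)$.*

*(a) With $B\ge1$ bits and no evaluations, the optimal loss is of order $\min\{1,L^2B^{-2s}\}$.*

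*(b) With no summary and $L\le q^s$, the optimal loss is of order $L^2q^{-2s-1}$. If there is also no seed, the loss is at least $cL^2q^{-2s}$.*

*(c) Let $\varepsilon$ be sufficiently small in terms of $s$. If $L\ge\varepsilon^{-2s}$ and $1\le B\le L^{1/(4s)}$, the least $q$ that achieves loss $\varepsilon$ is of order $\varepsilon^{-1}\log^2L$.*

*(d) If $B,q\ge1$ and $2^n\ge(CBq)^2$, every $(B,q)$-decoder has worst-case expected loss at least $c\min\{1,n^2/q\}$ on the class of Theorem 2.*

For a fixed Lipschitz class, (a) shows that the exponent $2$ obtained from [1] is optimal among models stored in $B$ bits. Theorem 3 improves the loss from $B^{-2}$ to $B^{-2}q^{-3}$ once evaluations are allowed.

By (b), an MCS reaches Bakhvalov's single-integral rate for the entire intensity. Part (c) shows where this equivalence ends. Plain Monte Carlo estimates one integral with mean squared error $\varepsilon$ from $O(1/\varepsilon)$ evaluations, whatever $L$ is. The cost of a valid CCIF grows without bound in $L$.

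### C. Beyond Black Boxes

Theorem 3 does not cover procedures that inspect the code of the intensity model. The dependence on $\varepsilon$ persists for them under a complexity assumption.

**Theorem 4.** *Let a Boolean circuit of size $S\ge m+n$ map a history embedding $h\in\{0,1\}^m$ and an $n$-bit time to an intensity $\lambda_h(t)\in[0,1]$, written in binary. For each $\varepsilon\in(0,1/2)$, there is a circuit of size $\varepsilon^{-1}\mathrm{poly}(S,\log(1/\varepsilon))$ that exactly computes the knot values of piecewise linear CCIFs with $D(\lambda_h\|\hat\lambda_h)\le\varepsilon$ for every $h$.*

*If $\varepsilon^{-1}$ could always be replaced by $\varepsilon^{-(1-\gamma)}$ for a fixed $\gamma\in(0,1)$, then satisfiability of CNF formulas of length $m$ in $n$ variables would have circuits of size $2^{(1-\gamma)n}\mathrm{poly}(m,n)$.*

Such circuits would contradict the non-uniform version of the strong exponential time hypothesis [21].

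## VII. Conclusion

We determined, up to constants, the black-box cost of converting a Hölder intensity with values in $[1,3]$ into a valid CCIF. Monotone Cascade Splines attain this cost. They also apply to every bounded intensity on a finite clock. These are worst-case results about representation: we have not studied training or performance on data, and we do not claim that the summary in Theorem 3 can be computed efficiently.

## Appendix: Proofs

### A. Proof of Theorem 1

Let $z_v(t)$ be the pre-activation of unit $v$, and put $g_v(t)=\sigma_v'(z_v(t))\in[0,1]$, where derivatives are taken from the right. Every $z_v$ is nondecreasing, so the chain rule holds for right derivatives:

$$\hat\lambda(t)=\sum_{\pi}w(\pi)\prod_{v\in\pi}g_v(t).$$

Here $\pi$ runs over paths and $w(\pi)$ is the product of their weights.

Put $\gamma=\delta/(\Gamma+\delta)$ and $\bar g_v=\max(g_v,\gamma)$. Define $\bar\lambda$ by the same sum with $\bar g_v$ in place of $g_v$. A product that changes has a factor $\gamma$ and so is at most $\gamma$. Hence $\hat\lambda\le\bar\lambda\le\hat\lambda+\delta$.

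Each $\bar g_v$ is unimodal with values in $[\gamma,1]$, so $\log\bar g_v$ has total variation at most $2\log(1/\gamma)$. Let $V(t)\le2U\log(1/\gamma)$ be the sum over $v$ of the variations on $(-\infty,t]$. The level sets of $\lfloor V/\rho\rfloor$ are intervals, and there are at most $1+2U\rho^{-1}\log(1/\gamma)$ of them.

On each such interval, every path product varies by a factor of at most $e^\rho$. Since the weights are nonnegative, so does $\bar\lambda$. Let $\tilde\lambda$ be the supremum of $\bar\lambda$ on each interval. ∎

### B. Proof of Corollary 1.1

In each period, $\lambda\ge5/2$ on one interval of length $1/(3K)$, and $\lambda\le3/2$ on a later interval of the same length. If $\hat\lambda\le9/4$ throughout the first, or $\hat\lambda\ge7/4$ throughout the second, then by (1) the period contributes at least $c'/K$ to $D$. So if $D\le c'/2$, at least $K/2$ periods contain a drop of $\hat\lambda$ from above $9/4$ to below $7/4$.

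For an MNN, apply Theorem 1 with $\delta=1/8$ and $e^\rho=1.1$. Since $1.1\cdot\frac{15}8<\frac94$, each drop forces a break of $\tilde\lambda$. This gives the first bound.

For MAS, at most $M$ periods contain a knot in their interior. On a rational quadratic piece, $\hat\lambda$ is a rational function of degree at most four, so it is constant or equals $2$ at most four times. On the tail it is monotone. Hence $K/2\le5M+1$. ∎

### C. Proof of Lemma 1

Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws. Direct expansion gives

$$\phi(a,\hat a)+\phi(b,\hat b)=\phi(a+b,\hat a+\hat b)+(a+b)\,\mathrm{kl}\Big(\frac a{a+b}\Big\|\frac{\hat a}{\hat a+\hat b}\Big). \tag{2}$$

Take any two intensities and a finite dyadic tree with root $I^\circ$. Put $m_I=\int_I\lambda$ and $p_I=m_{I_0}/m_I$. Define $\hat m_I$ and $\hat p_I$ in the same way from $\hat\lambda$, and assume all $\hat m_I>0$. Telescoping (2) gives

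$$\int_{I^\circ}\phi(\lambda,\hat\lambda)=\phi(m_{I^\circ},\hat m_{I^\circ})+\sum_{\text{internal}}m_I\,\mathrm{kl}(p_I\|\hat p_I)+\sum_{\text{leaves}}\Big[\int_I\phi(\lambda,\hat\lambda)-\phi(m_I,\hat m_I)\Big]. \tag{3}$$

Summands with $m_I=0$ vanish. All terms are nonnegative, the brackets by Jensen's inequality.

For an MCS, the root term is $\phi(u_{[0,1]},\hat u_{[0,1]})$. Apply (2) with $(a,b)=(m_{I_0},m_{I_1})$ and $(\hat a,\hat b)=(|I_0|\hat u_{I_0},|I_1|\hat u_{I_1})$. This gives

$$m_I\,\mathrm{kl}(p_I\|\hat p_I)\le\sum_{i=0,1}|I_i|\,\phi(u_{I_i},\hat u_{I_i}).$$

A leaf bracket equals $\int_I\lambda\log\frac{\lambda\hat m_I}{\hat\lambda m_I}$, which does not change when $\hat\lambda$ is rescaled on $I$. It therefore equals $\int_I\phi(\lambda,f_I)-\phi(m_I,\int_If_I)\le\int_I\phi(\lambda,f_I)$. ∎

### D. Proof of Theorem 2

Both $\lambda$ and $\hat\lambda$ are constant on each leaf, so the brackets in (3) vanish. By the proof of Lemma 1, it suffices to show $\mathbb E\phi(u_I,\hat u_I)\le1/r$ and to sum over the $n+1$ levels.

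Put $Y_i=\lambda(\xi_{I,i})$ and $\Sigma=\sum_{i=1}^rY_i$, and let $Y_0$ be an independent copy of $Y_1$. Since $Y_0\le1$, exchangeability gives (with $0/0=0$)

$$\mathbb E\frac{u_I}{\hat u_I}=r\,\mathbb E\frac{Y_0}{1+\Sigma}\le r\,\mathbb E\frac{Y_0}{Y_0+\Sigma}\le\frac r{r+1}.$$

By Jensen's inequality, $\mathbb E[u_I\log(u_I/\hat u_I)]\le0$. Finally, $\mathbb E\hat u_I-u_I=1/r$. ∎

### E. Proof of Lemma 2

Put $t_0=0$ and $t_{N+1}=T$. A sequence enters $\sum_{i=0}^N\lceil t_{i+1}-t_i\rceil\le1+T+N$ blocks, and each needs one call.

Since $\phi\ge0$, the integral $\int_0^T\phi(\lambda^*,\hat\lambda^*)$ is at most the sum of the full losses of these blocks. The blocks and the true intensities on them depend only on the sequence, which is independent of the seed. Average first over the seed and then over the sequence. Some seed does at least as well as the average. ∎

### F. Proof of Theorem 3: Upper Bound

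**Two standard tools.** The first is the entropy bound of Kolmogorov and Tikhomirov [20]. For $0<\rho\le1$, the class $\mathcal F(s,L)$ has a $\rho$-net in the supremum norm with log-cardinality at most $C(L/\rho)^{1/s}$. Hence, for each integer $M\ge1$, at most $CM$ bits specify a function $g:[0,1]\to[1,3]$ with

$$\|\lambda-g\|_\infty\le\min\{1,LM^{-s}\}. \tag{4}$$

If $LM^{-s}\ge1$, take $g=2$, which needs no bits.

The second is stratified sampling. On a cell of length $h$, let $P$ interpolate $\lambda$ at $d+1$ equally spaced points. The interpolation operator has norm at most $C$. Comparing with the constant $2$ and with a Taylor polynomial gives

$$\|\lambda-P\|_\infty\le C\min\{1,Lh^s\}. \tag{5}$$

Divide an interval $I$ into $r$ equal cells. On each cell, add to the mean of $P$ the value of $\lambda-P$ at an independent uniform point drawn from the seed. Average over the cells and clip to $[1,3]$. The cell errors are independent, centered and bounded by twice the right side of (5). So the resulting estimate $\tilde u_I$ uses at most $(d+2)r$ evaluations and satisfies

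$$\big(\mathbb E|\tilde u_I-u_I|^4\big)^{1/4}\le Cr^{-1/2}\min\{1,L(|I|/r)^s\}. \tag{6}$$

**Parameters.** Let $M=2^{k_0}\ge1$. We first build an MCS with at most $CM$ bits (none if $M=1$), at most $Cq$ evaluations, and loss at most $C\Psi(M,q)$. Put

$$\kappa=\frac L{(Mq)^s},\qquad \nu=\Big\lceil\frac{\log_2(2+\kappa)}s\Big\rceil,\qquad \delta=\frac{\min\{1,\kappa\}}{\sqrt q}.$$

Then $\Psi(M,q)\asymp\min\{1,\nu^2\delta^2\}$. If $\nu\delta>1$, the constant $\hat\lambda=2$ suffices. So assume $\nu\delta\le1$. If $\kappa\le1$ then $\nu\le C$, and otherwise $\nu\le\sqrt q$. In both cases $\nu\le Cq$. Also, since $\nu\le2^\nu$,

$$\kappa\nu^s2^{-2s\nu}\le\frac{\kappa}{2+\kappa}\le\min\{1,\kappa\}. \tag{7}$$

Use a tree of depth $n=k_0+2\nu+i_*$, where $i_*=\lceil(1+\frac1{2s})\log_2q\rceil$. All estimates and shapes will take values in $[1,3]$. By Lemma 1 and (1), it then suffices to add up one mean squared error bound per level and the squared error of the shapes.

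**Middle levels.** At depths $k_0,\dots,k_0+2\nu$, use (6) with $r=\lceil q/\nu\rceil$. Each level has mean squared error at most

$$C\frac\nu q\min\{1,\kappa\nu^s\}^2\le C\nu\delta^2.$$

These levels contribute $C\nu^2\delta^2$ to the loss and cost $C(q+\nu)\le Cq$ evaluations per call.

**Fine levels.** At depth $k_0+2\nu+i$, for $1\le i\le i_*$, use $r=\lceil(q/\nu)2^{-si/(2s+1)}\rceil$. By (6) and (7), the mean squared error is at most

$$C\frac\nu q\big(\kappa\nu^s2^{-2s\nu}\big)^22^{-si}\le C\nu\delta^22^{-si}.$$

These levels contribute $C\nu\delta^2$ and cost $C(q+i_*)\le Cq$ evaluations.

**Shapes.** On each leaf, let $f_I$ be the interpolant in (5), clipped to $[1,3]$. Its error is at most $CL2^{-ns}=C\kappa q^s2^{-2s\nu}2^{-si_*}\le C\delta$.

**Coarse levels.** Consider depth $k_0-j$ with $1\le j\le k_0$, and put $b=2s+\frac12$. First form a pilot estimate $\tilde u_I$.

- If $2^j\le q$, use (6) with $r=\lceil q2^{-j}\rceil$. The bound there is at most $C(2^j/q)^{1/2}\min\{1,\kappa4^{sj}\}$.
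- If $2^j>q$, use the mean over $I$ of the function $g$ in (4), which is stored once in the summary. The error is at most $q^s\min\{1,\kappa\}=\delta q^{s+1/2}$.

In both cases, the error $e_I=u_I-\tilde u_I$ satisfies $(\mathbb Ee_I^4)^{1/4}\le C\delta2^{bj}$.

The summary depends on $\lambda$ and the seed, so it can record a correction. If $|e_I|\le\delta2^{(2b+1)j}$, it records $e_I$ rounded to the nearest multiple of $\delta2^{-j}$. Otherwise it records $0$. This takes a fixed field of at most $Cj$ bits. Let $\hat u_I$ be the corrected pilot, clipped to $[1,3]$. Then

$$\mathbb E(\hat u_I-u_I)^2\le\delta^24^{-j}+\frac{\mathbb Ee_I^4}{\delta^24^{(2b+1)j}}\le C\delta^24^{-j}.$$

The coarse levels therefore contribute $C\delta^2$. They use at most $CM+\sum_jM2^{-j}Cj\le CM$ bits and $\sum_jCq2^{-j}\le Cq$ evaluations per call.

**Exact budgets.** The total loss is at most $C\nu^2\delta^2\le C\Psi(M,q)$. Let $C_1\ge1$ bound the constants in the two resource counts. Given $(B,q)$, let $M$ be the largest power of two not exceeding $\max\{1,B/C_1\}$. If $q\ge C_1$, run the construction with $\lfloor q/C_1\rfloor$ in place of $q$. If $q<C_1$, use $\hat\lambda=g$ from (4), which is a one-leaf MCS with no evaluations. Changing the arguments of $\Psi$ by constant factors changes its value by a constant factor. So in both cases the loss is at most $C\Psi(B,q)$. ∎

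### G. Proof of Theorem 3: Lower Bound

We show that for every integer $\nu$ with $1\le\nu\le\sqrt q$,

$$\mathcal E(B,q)\ge c\,\frac{\nu^2}q\min\Big\{1,\frac L{(2^\nu Bq)^s}\Big\}^2. \tag{8}$$

This implies the theorem. Indeed, put $\kappa=L/(Bq)^s$. If $\kappa\le2^s$, take $\nu=1$. Otherwise take $\nu=\min\{\lfloor\sqrt q\rfloor,\lfloor s^{-1}\log_2\kappa\rfloor\}$.

**Step 1: a prior with hidden signs at $\nu$ scales.** Put $c_0=2^{-15}$ and $\alpha=\sqrt{c_0\nu/q}$, so that $\nu\alpha^2\le c_0$ and $\alpha\le1/4$.

Let $w_1$ be the largest power of two not exceeding $1/(1024\nu B)$, and put $w_k=2^{1-k}w_1$ for $1\le k\le\nu$. Dyadic intervals of length $w_k$ are *cells of level $k$*. Let $R$ be the least power of two with

$$Rw_\nu\ge\frac1{c_0\alpha^2}. \tag{9}$$

Then $R\le C2^\nu Bq$. *Tick $j$* is the interval $[j/R,(j+1)/R)$, and *grid points* are multiples of $1/R$.

Give each cell $J$ of each level an independent uniform sign $\theta_J$. Let $Z_j=\alpha\sum_J\theta_J$, where the sum runs over the $\nu$ cells containing tick $j$. Given $\theta$, draw independent signs $X_j$ with

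$$\mathbb P(X_j=x\mid\theta)=\frac{e^{xZ_j}}{2\cosh Z_j},\qquad x=\pm1.$$

Thus $\mathbb E[X_j\mid\theta]=\tanh Z_j$.

Fix a smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le1$ and $\int\psi=\frac12$. Set

$$\lambda(t)=2+\eta\sum_jX_j\,\psi(Rt-j),\qquad \eta=c\min\{1,LR^{-s}\}.$$

We have $|\lambda^{(d)}(x)-\lambda^{(d)}(y)|\le C\eta R^d\min\{1,R|x-y|\}\le C\eta R^s|x-y|^{s-d}$. So $\lambda\in\mathcal F(s,L)$ when $c$ is small. An evaluation of $\lambda$ in tick $j$ is determined by $X_j$, and we treat it as revealing $X_j$.

Suppose for contradiction that some decoder has worst-case expected loss at most

$$\varepsilon=\frac{c_0\,\nu\,\eta^2\alpha^2}{16\cdot1152^2}. \tag{10}$$

Fix a seed for which the expected loss under the prior is at most $\varepsilon$. Every sign pattern has positive probability, so every loss is finite. In particular, $\hat\Lambda$ is always strictly increasing.

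**Step 2: errors at different scales add.** Let $\ell\in[2/R,1]$ be a power of two, and let $x$ be a grid point with $[x,x+\ell]\subset[0,1]$. Let $p(x,\ell)$ be the fraction of the $\lambda$-mass of $[x,x+\ell]$ that lies in its left half. Define $\hat p(x,\ell)$ in the same way from $\hat\lambda$. Three calls to the decoder determine $\hat p(x,\ell)$. We claim that

$$D(\lambda\|\hat\lambda)\ge\frac2R\sum_\ell\sum_x\big(p(x,\ell)-\hat p(x,\ell)\big)^2. \tag{11}$$

Extend both intensities by $2$ outside $[0,1]$. Choose a uniform grid point $\tau\in[0,1)$, and apply (3) to the dyadic tree on $[\tau-1,\tau+1]$ with leaves of length $1/R$. The interval $[x,x+\ell]$ is a node with probability $1/(\ell R)$. Its mass is at least $\ell$, so by Pinsker's inequality it then contributes at least $2\ell(p-\hat p)^2$. Averaging over $\tau$ proves (11).

**Step 3: some scale has small error and few useful evaluations.** At level $k$, write $w=w_k$ and divide $[0,1]$ into *frames* of $16$ consecutive cells. The third cell $J$ of a frame is its *target*.

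To *test* a frame, choose a uniform grid point $x$ in its first (half-open) cell, and call the decoder at $x$, $x+4w$ and $x+8w$. This gives $\hat p=\hat p(x,8w)$, which we compare with $p=p(x,8w)$. The interval $[x,x+8w]$ lies in the frame, and its left half contains $J$. Every point of $J$ is at distance between $w$ and $7w$ from each of the three call points.

Test a uniformly random frame. Let $e_k=\mathbb E(p-\hat p)^2$, and let $h_k$ be the expected number of evaluations by the three calls that fall in $J$. Each call point is independent of $\lambda$ and uniform on a set of $R/16$ grid points in $[0,1)$. Hence (11) gives $\sum_ke_k\le8\varepsilon$.

Let $N_k(t)$ count the evaluations made by the call at $t$ whose distance from $t$ lies in $[w_k,7w_k]$. A given distance lies in at most three of these ranges, so $\sum_kN_k(t)\le3q$. Therefore

$$\sum_kh_k\le3\cdot\frac{16}R\sum_{\text{grid }t\in[0,1)}\ \sum_k\mathbb EN_k(t)\le144q.$$

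Fewer than half of the levels violate each of the inequalities

$$e_k\le16\varepsilon/\nu,\qquad h_k\le288q/\nu. \tag{12}$$

Fix a level that satisfies both.

**Step 4: a test predicts the sign of its target.** For ticks $j$ in $J$, put $Z_j^\circ=Z_j-\alpha\theta_J$. Define

$$V=\frac{\theta_J}{wR}\sum_{j\text{ in }J}\big(X_j-\tanh Z_j^\circ\big).$$

Given $\theta$, each term $\theta_J(X_j-\tanh Z_j^\circ)$ has nonnegative mean. If $|Z_j^\circ|\le\frac14$, this mean is at least $\alpha/\cosh^2(\frac12)\ge\frac34\alpha$.

Since $\mathbb E(Z_j^\circ)^2\le c_0$, we have $\mathbb P(|Z_j^\circ|>\frac14)\le16c_0$. By Markov's inequality, except with probability $48c_0$, at least two thirds of the ticks in $J$ have $|Z_j^\circ|\le\frac14$. In that case $\mathbb E[V\mid\theta]\ge\alpha/2$. By (9), $\mathrm{Var}(V\mid\theta)\le c_0\alpha^2$. Chebyshev's inequality now gives

$$\mathbb P(V<\alpha/4)\le64c_0.$$

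Let $m_0,m_1$ be the masses of the two halves of $[x,x+8w]$. Obtain $m_0^\circ$ from $m_0$ by replacing $X_j$ with $\tanh Z_j^\circ$ for every tick in $J$, and put $p^\circ=m_0^\circ/(m_0^\circ+m_1)$. All three masses lie in $[4w,12w]$, and $m_0-m_0^\circ=\frac12\eta w\theta_JV$. So when $V\ge\alpha/4$,

$$\theta_J(p-p^\circ)=\frac{m_1\,\theta_J(m_0-m_0^\circ)}{(m_0+m_1)(m_0^\circ+m_1)}\ge\frac{\eta\alpha}{1152}.$$

Guess $\theta_J=+1$ if $\hat p\ge p^\circ$, and $-1$ otherwise. The guess is wrong only if $V<\alpha/4$ or $|\hat p-p|\ge\eta\alpha/1152$. By (10) and (12), the second event has probability at most $c_0$. So the guess is wrong with probability at most $65c_0$.

**Step 5: many tests succeed together.** There are $F=1/(16w)\ge64\nu B$ frames. Select a uniformly random set of $g=\lfloor F/\nu\rfloor\ge64B$ frames and test each of them.

Given that one frame is selected, any other is selected with probability $(g-1)/(F-1)\le1/\nu$. The evaluations made by a test do not depend on which other frames are selected. So the expected total number of evaluations that fall in selected targets is at most $g(h_k+3q/\nu)\le291gq/\nu$.

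Put $H=1164gq/\nu$. Let $A$ be the event that at most $g/4$ guesses are wrong and at most $H$ evaluations fall in selected targets. Two applications of Markov's inequality give

$$\mathbb P(A)\ge1-260c_0-\tfrac14\ge\tfrac12. \tag{13}$$

**Step 6: the summary is too short to allow this.** Condition on:

- the selected frames and their points $x$;
- all signs $\theta_J$ other than those of the selected targets;
- all $X_j$ outside the selected targets.

The $g$ remaining signs $\theta_J$ are still independent and uniform, because they affect only the $X_j$ inside their own cells. Every $Z_j^\circ$ in a selected target is now fixed. So is every threshold $p^\circ$, because a test interval meets no target but its own.

For a fixed string $a\in\{0,1\}^B$, run the $3g$ calls with $a$ in place of the true summary. Truncate each call at $q$ evaluations, and assign the value $0$ to any undefined output or ratio. Stop the whole run just before it would exceed $H$ evaluations in selected targets. Let $A_a$ be the event that the run finishes and at most $g/4$ guesses are wrong. Then $A\subset\bigcup_aA_a$.

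Compare the conditional law $\mathbb P$ with the law $\mathbb Q$ under which the $X_j$ in selected targets are drawn with parameter $Z_j^\circ$ in place of $Z_j$. Under $\mathbb Q$, the guesses are independent of the $g$ hidden signs. Hoeffding's inequality gives $\mathbb Q(A_a)\le e^{-g/8}$.

The event $A_a$ is determined by the hidden signs and the transcript of the stopped run. The likelihood ratio $W=d\mathbb P/d\mathbb Q$ of these data is a product of at most $H$ factors, one for each distinct revealed tick in a selected target. The factor for tick $j$ in $J$ is

$$e^{\alpha\theta_JX_j}\,\frac{\cosh Z_j^\circ}{\cosh(Z_j^\circ+\alpha\theta_J)}.$$

Given the hidden signs and the earlier transcript, its second moment under $\mathbb Q$ is

$$\frac{\cosh(Z_j^\circ+2\alpha\theta_J)\cosh Z_j^\circ}{\cosh^2(Z_j^\circ+\alpha\theta_J)}\le e^{\alpha^2},$$

because $(\log\cosh)''\le1$. Conditioning successively gives $\mathbb E_{\mathbb Q}W^2\le e^{\alpha^2H}=e^{1164c_0g}\le e^{g/16}$. By the Cauchy–Schwarz inequality,

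$$\mathbb P(A_a)\le\big(\mathbb Q(A_a)\,\mathbb E_{\mathbb Q}W^2\big)^{1/2}\le e^{-g/32}\le e^{-2B}.$$

Sum over $a$ and remove the conditioning. We get $\mathbb P(A)\le2^Be^{-2B}<\frac12$, which contradicts (13).

Every decoder therefore has worst-case expected loss greater than (10), which is of order $\nu^2\eta^2/q$. Since $R\le C2^\nu Bq$, this proves (8). ∎

### H. Proof of Corollary 3.1

(a) The upper bound follows from (4) and (1). The lower bound is Theorem 3 with $q=1$.

(b) Theorem 3 with $B=1$ gives the first claim, since the construction with $M=1$ uses no summary.

For a decoder with no seed and no summary, run the call at $t=1$ on $\lambda=2$. Among $2q$ equal open subintervals of $[0,1]$, at least $q$ contain no evaluation point. On $q$ of them, add rescaled copies of $\eta\psi$ with $\eta=cLq^{-s}$. The new intensity lies in $\mathcal F(s,L)$, has total mass $2+\eta/4$, and produces the same $\hat\Lambda(1)$. By Jensen's inequality and (1), one of the two intensities has loss at least $c\eta^2$.

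(c) By Theorem 3, $q=\lceil C\varepsilon^{-1}\log^2L\rceil$ suffices. For the converse, put $q_0=\lfloor c_1\varepsilon^{-1}\log^2L\rfloor$ with $0<c_1\le1$. For small $\varepsilon$ we have $q_0\ge1$ and

$$(Bq_0)^s\le L^{3/4}(\log L)^{2s}\le L^{7/8}.$$

Hence $\mathcal E(B,q_0)\ge c\min\{1,\varepsilon/(64c_1)\}$. This exceeds $\varepsilon$ if $c_1$, and then $\varepsilon$, are small enough. Finally, $\mathcal E$ is nonincreasing in $q$.

(d) Appendix G uses the smoothness of $\psi$ only to verify membership in $\mathcal F(s,L)$. Repeat it with $\psi=\frac12\mathbf 1_{[0,1)}$, $\eta=1$ and $\nu=\min\{\lfloor\sqrt q\rfloor,\lfloor n/2\rfloor\}$. Then $R\le C2^\nu Bq\le2^n$, so $\lambda/3$ belongs to the class of Theorem 2. Dividing both intensities by $3$ divides the loss by $3$. ∎

### I. Proof of Theorem 4

Put $b=m+n+2$. For each $h$ and each node $I$, let $u$ be the mean of $\lambda_h$ on $I$, and let $\bar Y$ be the average of the $r$ samples from Section V-B. Each sample has variance at most $u$. By Bernstein's inequality,

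$$|\bar Y-u|\le\sqrt{2ub/r}+b/r$$

except with probability $2e^{-b}$. There are fewer than $2^{m+n+1}$ pairs $(h,I)$, so some seed satisfies this bound for all of them. Hard-wire that seed, keeping $n$ bits of each number.

Use the MCS with constant shapes and $\hat u=\bar Y+3b/r$. Then $\hat u\ge u/2+b/r$ and $(\hat u-u)^2\le4ub/r+32b^2/r^2$. By (1), $\phi(u,\hat u)\le32b/r$. As in Appendix D, it follows that $D(\lambda_h\|\hat\lambda_h)\le32(n+1)b/r$ for every $h$.

Take $r=\lceil32(n+1)b/\varepsilon\rceil$. A call needs $(2n+1)r$ copies of the given circuit, the sums of their outputs, and $O(n)$ exact operations on rationals with $\mathrm{poly}(S,\log r)$ bits. This gives the stated size.

For the converse, let $h$ encode a CNF formula in $n$ variables, and let $\lambda_h$ be the indicator of its satisfying assignments. Take $\varepsilon=2^{-n}/5$.

- If the formula is unsatisfiable, then $\hat\Lambda_h(1)=D(\lambda_h\|\hat\lambda_h)\le\varepsilon$.
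- If it is satisfiable, then $\int\lambda_h\ge5\varepsilon$. Jensen's inequality and (1) give $\hat\Lambda_h(1)\ge(\sqrt5-1)^2\varepsilon>\varepsilon$.

So comparing $\hat\Lambda_h(1)$ with $\varepsilon$ decides satisfiability. ∎
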